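# The Sharp-Edge Limit of the Hybrid Total-Variation-Type Model for Piecewise Smooth Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid total-variation-type model balances the ROF and LLT regularizers by the edge detector $g=1/(1+\varrho|\nabla G_\sigma*f|)$. We determine what it does to edges as $\sigma\to0$. We consider periodic images that are $C^1$ on the pieces of a finite Lipschitz partition, with contrast bounded away from zero and junctions of codimension two. For these images the model Γ-converges to an explicit convex functional. Jumps are allowed only on the edges of $f$, where they cost $(1+\sqrt{2\pi e}/(\varrho|[f]|))\,|[u]|$. Across a $C^2$ edge, the rescaled restored images converge to a linear ramp of width $2\sigma$. The exponent one in the detector is critical: smaller exponents forbid jumps, and larger ones remove the extra cost. We also compute the exact contrast below which the edges of a wide stripe are lost. Finally, we construct a binary image of finite perimeter whose restorations have no limit in $L^2$.

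## 1. Introduction

A restoration method should remove noise without destroying edges. For an observed image $f$, the ROF model [1]

$$\min_u\ \frac\beta2\|u-f\|_{L^2}^2+|Du|(\Omega) \tag{1.1}$$

allows jumps but produces staircases. The LLT model [2]

$$\min_u\ \frac\beta2\|u-f\|_{L^2}^2+|D^2u|(\Omega) \tag{1.2}$$

avoids staircases but blurs edges. Following Li et al. [3], Shi, Pang, and Yang [4] combined the two:

$$\min_u\ \frac\beta2\|u-f\|_{L^2}^2+\int_\Omega(1-g)|\nabla u|\,dx+\int_\Omega g\,d|D^2u|,\qquad g=\frac1{1+\varrho|\nabla G_\sigma*f|}. \tag{1.3}$$

Here $G_\sigma$ is the Gaussian of standard deviation $\sigma$. This is model (1.7) of [4], in the form written out in (4.11b) there.

The model is meant to act like (1.1) on edges. However, $g$ is positive and continuous, so for fixed $\sigma$ the solution lies in $W^{1,1}$ and never jumps. We therefore ask whether the edges return as $\sigma\to0$, and at what cost.

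Scaling does not decide this. Near an edge of height $h$, the weight $g$ is of order $\sigma/(\varrho h)$. A transition of height $a$ and width $\sigma$ has Hessian mass of order $a/\sigma$ per unit area. The product is independent of $\sigma$. This balance is special to the detector in (1.3), and it fails for the squared gradient of Perona and Malik [5].

Papafitsoros and Schönlieb [6] analyzed the combined model with constant weights. They suggested that spatially varying weights might reproduce the behavior of infimal convolution, which allows jumps. The discontinuities produced by a fixed first-order weight were studied in [7, 8], and a mollified-gradient weight is used at a fixed radius in the double-phase model of [9].

The closest results on edges concern nonconvex models whose second-order weight depends on the unknown. Dal Maso et al. [10] computed the relaxation of such a model in one dimension. Zhong et al. [11] and Su [12] studied contrast preservation for piecewise constant images, the latter for piecewise $C^2$ boundaries and within a prescribed class of transition profiles. Jump energies also arise as Γ-limits of singularly perturbed Perona–Malik functionals [13, 14], and we borrow the usual slicing scheme of that theory. To our knowledge, the limit of (1.3) has not been determined.

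We find this limit for piecewise smooth images in every dimension $n\ge2$, allowing corners and junctions and placing no restriction on the competitors. The Hessian term leaves behind the surface energy

$$\frac{\sqrt{2\pi e}}{\varrho}\int_{J}\frac{|[u]|}{|[f]|}\,d\mathcal H^{n-1}, \tag{1.4}$$

where $J$ is the edge set of $f$ and brackets denote jumps. Thus the model does not reduce to the ROF model on edges, and the difference is largest on faint ones.

Section 2 states the assumptions. Section 3 gives the limit model and the edge profile, and Section 4 treats two particular images. Section 5 contains closing remarks. The proofs are in the appendices.

## 2. Notations and Definitions

The domain is the torus $\Omega=\mathbb R^n/(2L\mathbb Z)^n$ with $n\ge2$. Convolutions are taken on $\mathbb R^n$ after periodic extension. Matrices carry the Frobenius norm, and $\mathcal H=\mathcal H^{n-1}$. We put

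$$\gamma(s)=\frac{e^{-s^2/2}}{\sqrt{2\pi}},\qquad \kappa=\frac1{\gamma(1)}=\sqrt{2\pi e},\qquad \Lambda(s)=\frac{(s+1)_+-(s-1)_+}2. \tag{2.1}$$

Note that $|s|\gamma(s)\le1/\kappa$, with equality only at $s=\pm1$.

*Definition 2.1.* Let $\Omega_i$ be finitely many disjoint connected open sets with Lipschitz boundary whose closures cover $\Omega$. Let $J=\bigcup_i\partial\Omega_i$, and let $T$ be the set of points lying in at least three closures. An image $f$ is *admissible* if, for such a partition:

- (A1) $f=f_i$ on $\Omega_i$, with $f_i\in C^1(\Omega)$;
- (A2) $\mathcal H(\{y\in J:\operatorname{dist}(y,T)<r\})\le Cr$ for all $r>0$;
- (A3) $|f_i-f_j|\ge c_0>0$ on $(\partial\Omega_i\cap\partial\Omega_j)\setminus T$ for $i\ne j$.

In the plane, (A2) holds whenever $T$ is finite. Near a point of $J\setminus T$, the set $J$ is a Lipschitz graph. We call the point *regular* if the graph is differentiable there, so that $\mathcal H$-almost every point of $J$ is regular. We write $\nu$ for a unit normal, $u^\pm$ for the traces on the sides $\pm\nu$, $[u]=u^+-u^-$, and $d=\operatorname{dist}(\cdot,J)$.

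*Definition 2.2.* A family $\xi_\sigma$, bounded in $L^\infty(\Omega)$, is *admissible noise* if $\xi_\sigma\to0$ weakly-$*$ and $\|\nabla G_\sigma*\xi_\sigma\|_{L^\infty}\to0$ as $\sigma\to0$.

The amplitude of the noise need not tend to zero. The noise only has to be averaged out by the filter.

*Definition 2.3.* Let $BV^2(U)=\{u\in W^{1,1}(U):\nabla u\in BV(U)\}$. Fix $\beta,\varrho,p>0$, and set

$$F_\sigma=\nabla G_\sigma*(f+\xi_\sigma),\qquad g_\sigma=\frac1{1+\varrho|F_\sigma|^p}.$$

For $u\in L^2(\Omega)$, let

$$\mathcal R_\sigma(u)=\int_\Omega(1-g_\sigma)|\nabla u|\,dx+\int_\Omega g_\sigma\,d|D^2u| \tag{2.2}$$

if $u\in BV^2(\Omega)$, and $\mathcal R_\sigma(u)=\infty$ otherwise. The *restored image* $u_\sigma$ is the minimizer of $\frac\beta2\|u-f-\xi_\sigma\|_{L^2}^2+\mathcal R_\sigma(u)$.

The minimizer exists and is unique, since $\mathcal R_\sigma$ is convex and lower semicontinuous on $L^2$. Model (1.3) is the case $p=1$.

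*Remark 2.4.* We use the following standard facts [15, 16], where $U$ is a Lipschitz domain.

1. If $u\in BV^2_{\rm loc}(U)$ and $|D^2u|(U)<\infty$, then $u\in BV^2(U)$. Sets on which $\|u\|_{L^1}+|D^2u|(U)$ is bounded are precompact in $W^{1,1}(U)$.
2. Each $u\in BV^2(U)\cap L^2(U)$ is the limit in $W^{1,1}\cap L^2$ of functions $u^l\in C^\infty(\overline U)$ with $|D^2u^l|(U)\to|D^2u|(U)$. The traces then converge in $L^1(\partial U)$, and $\int_U w\,d|D^2u^l|\to\int_U w\,d|D^2u|$ for bounded continuous $w$.
3. Let $u\in BV$ and let $q$ be a unit vector. Almost every line parallel to $q$ meets the jump set only where $q\cdot\nu\ne0$, and the one-sided limits along the line at those points are the traces [15, Theorem 3.108].

## 3. The Sharp-Edge Limit of the Hybrid Model

Throughout this section, $f$ and $\xi_\sigma$ are admissible. We set

$$\lambda=\infty\ \text{ if }p<1,\qquad \lambda=1/\varrho\ \text{ if }p=1,\qquad \lambda=0\ \text{ if }p>1,$$

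with the convention $\infty\cdot0=0$.

### 3.1. The Detector near an Edge

The first lemma describes the weight. Part (d) is needed because $F_\sigma$ can vanish at a junction, as it does at the center of a checkerboard.

**Lemma 3.1.** *The following hold as $\sigma\to0$.*

*(a) $F_\sigma\to\nabla f$ locally uniformly in $\Omega\setminus J$. For each $\alpha\in(0,1)$,*

$$|F_\sigma|\le C_\alpha\big(1+\sigma^{-1}e^{-\alpha d^2/(2\sigma^2)}\big). \tag{3.1}$$

*(b) If $y$ is regular, then $\sigma F_\sigma(y+\sigma z)\to[f](y)\,\gamma(z\cdot\nu)\,\nu$ locally uniformly in $z$. In a fixed neighborhood of $y$,*

$$|F_\sigma|\ge c\,\sigma^{-1}e^{-(1+d/\sigma)^2/2}-C. \tag{3.2}$$

*(c) There are $M,c>0$ such that, for small $\sigma$, we have $|F_\sigma|\ge c/\sigma$ on $B(y,2\sigma)$ for all $y\in J$ with $\operatorname{dist}(y,T)\ge M\sigma$.*

*(d) $\displaystyle\varepsilon_\sigma:=\sup_{y\in J\setminus T}\int_{B(0,2)}g_\sigma(y+\sigma z)\,dz\to0$.*

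The second lemma gives the cost of crossing an edge along a line, together with the case of equality.

**Lemma 3.2.** *Let $y$ be regular, let $h=|[f](y)|$, and let $q$ be a unit vector with $b=q\cdot\nu(y)>0$. Let $\sigma_k\to0$ and $r_k\to0$, with $r_k\ge\sqrt{\sigma_k}$. Suppose that $v_k\in C^2[-r_k,r_k]$ and $v^\pm\in\mathbb R$ satisfy*

$$\frac1{r_k}\int_0^{r_k}|v_k(\pm t)-v^\pm|\,dt\to0. \tag{3.3}$$

*Put $w_k(t)=g_{\sigma_k}(y+tq)$ and $E_k=\int_{-r_k}^{r_k}\big((1-w_k)|v_k'|+w_k|v_k''|\big)\,dt$. Then*

$$\liminf_k E_k\ge\Big(1+\frac{b\lambda\kappa}h\Big)|v^+-v^-|. \tag{3.4}$$

*If $p=b=1$ and $E_k$ converges to the right-hand side, then $v_k(\sigma_ks)\to v^-+(v^+-v^-)\Lambda(s)$ for every $s\in\mathbb R$.*

### 3.2. The Limit Model and the Edge Profile

Let $g_0=1/(1+\varrho|\nabla f|^p)$ on $\Omega\setminus J$, and let $\theta=1+\lambda\kappa/|[f]|$ on $J\setminus T$. If $u\in L^2(\Omega)$ belongs to $BV^2(\Omega_i)$ for every $i$, define

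$$\mathcal R_0(u)=\int_{\Omega\setminus J}(1-g_0)|\nabla u|\,dx+\int_{\Omega\setminus J}g_0\,d|D^2u|+\int_J\theta\,|[u]|\,d\mathcal H. \tag{3.5}$$

Otherwise set $\mathcal R_0(u)=\infty$.

**Theorem 3.3.** *Let $f$ and $\xi_\sigma$ be admissible, and let $u\in L^2(\Omega)$.*

*(i) If $v_\sigma\in L^2(\Omega)$ and $v_\sigma\to u$ in $L^1$, then $\liminf\mathcal R_\sigma(v_\sigma)\ge\mathcal R_0(u)$.*

*(ii) There are $v_\sigma\to u$ in $L^2$ with $\mathcal R_\sigma(v_\sigma)\to\mathcal R_0(u)$.*

**Theorem 3.4.** *Let $f$ and $\xi_\sigma$ be admissible, and let $\bar u$ be the unique minimizer of $\frac\beta2\|u-f\|_{L^2}^2+\mathcal R_0(u)$.*

*(i) As $\sigma\to0$, we have $u_\sigma\to\bar u$ in $L^2$ and $\mathcal R_\sigma(u_\sigma)\to\mathcal R_0(\bar u)$.*

*(ii) Let $p=1$, and let $\Sigma\subset J\setminus T$ be a compact set near which $J$ is of class $C^2$. For every $R>0$,*

$$u_\sigma(y+\sigma s\nu(y))\to\bar u^-(y)+[\bar u](y)\,\Lambda(s)\quad\text{in measure on }\Sigma\times(-R,R). \tag{3.6}$$

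*Remark 3.5.* The limit $\bar u$ has no jumps outside $J$, and for $p<1$ it has none at all. For $p>1$, jumps on $J$ have their ROF cost.

For $p=1$ the extra term is (1.4). Its weight is the reciprocal of the contrast, as in the adaptive lasso [17]. When $[u]=[f]$ it equals $\kappa\varrho^{-1}\mathcal H(J)$, so this convex model charges for the length of the edges it keeps. The shape $\Lambda$ in (3.6) is independent of $\beta$, $\varrho$, and the image. Its two corners sit at the inflection points of the Gaussian.

## 4. Some Applications in Image Restoration

Let $S=\{0<x_1<L\}$ be a stripe, and let $h>0$.

### 4.1. The Contrast Threshold

For a stripe, the limit problem has a closed-form solution.

**Theorem 4.1.** *Let $f=h\chi_S$, $p\ge1$, $L\ge6$, and $3\beta h\ge4$. Put $\theta=1+\lambda\kappa/h$, $\tau=\min\{\theta,\sqrt{3\beta h}/2\}$, and $\iota=2\chi_S-1$. Then*

$$\bar u=f-\iota\,\frac{2\tau^2}{3\beta}\Big(1-\frac{\tau d}3\Big)_+,\qquad |[\bar u]|=\Big(h-\frac{4\theta^2}{3\beta}\Big)_+. \tag{4.1}$$

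*Remark 4.2.* In this range of parameters, the limit of model (1.3) keeps the jump if and only if

$$3\beta\varrho^2h^3>4\big(\varrho h+\sqrt{2\pi e}\big)^2. \tag{4.2}$$

As $\beta\to\infty$, the critical contrast is asymptotic to $(8\pi e/(3\beta\varrho^2))^{1/3}$. For $p>1$, every contrast above $4/(3\beta)$ survives. Raising the exponent therefore lowers the threshold from order $\beta^{-1/3}$ to order $\beta^{-1}$.

### 4.2. A Binary Image without a Limit

Formula (3.5) suggests an extension to all images of bounded variation. There is no such extension, even for binary images.

**Theorem 4.3.** *Let $n=2$, $p=1$, $\xi_\sigma=0$, and $L\ge6$, and assume (4.2). There is a countable union $D$ of disjoint discs, of arbitrarily small total perimeter, such that for $f=h\chi_{S\cup D}$ the norms $\|u_\sigma\|_{L^2}$ have no limit as $\sigma\to0$.*

The discs are arranged in rows. At a scale equal to their spacing, the detector takes a row for an edge. The restored image can then climb from that row to the true edge without paying (1.4). At much finer scales the row no longer has this effect.

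## 5. Concluding Remarks

For admissible images we have found the sharp-edge limit of the hybrid model and the shape of its edges. The detector of [4] lies exactly between those that forbid jumps and those that treat them as the ROF model does. We have not treated edges whose contrast fades to zero, or noise that remains visible to the detector, and we obtain no rate in $\sigma$.

## Appendices

## A. Proof of Lemma 3.1

*Proof.* Write $D^jf=[f]\nu\,\mathcal H|_J$. Then, uniformly on $\Omega$,

$$F_\sigma=G_\sigma*\nabla f+G_\sigma*D^jf+o(1).$$

The periodic lift of $J$ satisfies $\mathcal H(J\cap B(x,r))\le C(r^{n-1}+r^n)$. Splitting the Gaussian exponent into the fractions $\alpha$ and $1-\alpha$ gives, for $\sigma\le1$ and $\rho\ge0$,

$$\int_{J\setminus B(x,\rho)}G_\sigma(x-z)\,d\mathcal H(z)\le C_\alpha\sigma^{-1}e^{-\alpha\rho^2/(2\sigma^2)}. \tag{A.1}$$

Taking $\rho=d(x)$ proves (a).

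We also have

$$\sigma F_\sigma(y+\sigma z)=\big(\nabla G_1*f(y+\sigma\,\cdot)\big)(z)+o(1). \tag{A.2}$$

At a regular point, $f(y+\sigma\,\cdot)$ converges boundedly and almost everywhere to the step with values $f^\pm(y)$. This gives the limit in (b).

Now let $y\in(\partial\Omega_i\cap\partial\Omega_j)\setminus T$ with $i\neq j$. Put $r=c_1\min\{1,\operatorname{dist}(y,T)\}$ and $B=B(y,r)$, where $c_1$ is small and independent of $y$. We claim that only $\Omega_i$ and $\Omega_j$ meet $B$.

By the Lipschitz charts, each $z\in\partial\Omega_i\cap B$ is joined to $y$ within $\partial\Omega_i$ by a path of length at most $Cr<\operatorname{dist}(y,T)$. Each point of the path lies in exactly one closure other than $\overline\Omega_i$. By connectedness, that closure is always $\overline\Omega_j$. Hence $z$ is interior to $\overline\Omega_i\cup\overline\Omega_j$. The same holds for $z\in\partial\Omega_j\cap B$. So $(\overline\Omega_i\cup\overline\Omega_j)\cap B$ is open and closed in $B$, which proves the claim.

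Thus $J\cap B$ lies in one Lipschitz graph. By (A1) and (A3), for small $c_1$ the difference $f_i-f_j$ has constant sign on $B$ and modulus at least $c_0/2$. So there is a unit vector $q_0$ with $[f]\,\nu\cdot q_0\ge c$ on $J\cap B$.

Let $x\in B(y,r/4)$ and $\sigma\le r/2$, and let $x^*\in J$ be nearest to $x$. Then $B(x^*,\sigma)\subset B$ and $\mathcal H(J\cap B(x^*,\sigma))\ge c\sigma^{n-1}$. In $q_0\cdot F_\sigma(x)$ we keep the contribution of this small ball, drop the nonnegative contribution of the rest of $J\cap B$, and use (A.1) outside $B$. With constants independent of $y$, this gives

$$|F_\sigma(x)|\ge c\,\sigma^{-1}e^{-(1+d(x)/\sigma)^2/2}-C\sigma^{-1}e^{-r^2/(16\sigma^2)}-C. \tag{A.3}$$

For fixed $y$, this proves (3.2). If $\operatorname{dist}(y,T)\ge M\sigma$ and $\sigma$ is small, then $r\ge c_1M\sigma$, and choosing $M$ large proves (c).

For (d), take any $\sigma_k\to0$ and $y_k\in J\setminus T$. Pass to a subsequence on which $y_k\to y$ and $y_k\in\partial\Omega_i\cap\partial\Omega_j$ for fixed $i\ne j$. By $BV$ compactness we may also assume that each set $(\Omega_l-y_k)/\sigma_k$ converges locally in measure to a set $A_l$. Then

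$$f(y_k+\sigma_k\,\cdot)\to f_\infty=\sum_lf_l(y)\chi_{A_l}.$$

The cone property gives $|A_i|,|A_j|>0$, and (A3) gives $f_i(y)\ne f_j(y)$. So $f_\infty$ is not constant.

Gaussian convolution is injective on bounded functions. Hence the real-analytic field $\nabla G_1*f_\infty$ is not identically zero, and so it is nonzero almost everywhere. By (A.2), $g_{\sigma_k}(y_k+\sigma_kz)\to0$ for almost every $z$. Dominated convergence proves (d). □

## B. Proof of Lemma 3.2

*Proof.* Passing to a subsequence, we may assume that $E_k$ is bounded. Since $y$ is regular,

$$d(y+tq)=(b+o(1))|t|\quad\text{as }t\to0. \tag{B.1}$$

*Step 1: two Taylor formulas.* Fix $\zeta\in C_c^\infty(-1,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac12,\frac12]$. Put $\zeta_k=\zeta(\cdot/r_k)$. For $a_k=o(r_k)$, let $\phi_k=(t-a_k)\zeta_k$. Integration by parts gives

$$\int_{a_k}^{r_k}\phi_kv_k''=v_k(a_k)+\int_{a_k}^{r_k}\phi_k''v_k.$$

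On this interval, $\phi_k''$ is supported in $[r_k/2,r_k]$, is $O(1/r_k)$, and has integral $-1$. By (3.3), the last integral tends to $-v^+$. The same argument applies on the left, so

$$v_k(a_k)=v^++\int(t-a_k)_+\zeta_kv_k''+o(1)=v^-+\int(a_k-t)_+\zeta_kv_k''+o(1). \tag{B.2}$$

*Step 2: the first-order term.* Choose $\alpha\in(0,1)$ with $p(1-\alpha^3)<\frac12$, and put

$$t_k=b^{-1}\sigma_k\sqrt{2\alpha\log(1/\sigma_k)}=o(\sqrt{\sigma_k}).$$

Write $F=F_{\sigma_k}(y+tq)$. There are three ranges of $t$.

- For $|t|\le t_k$, (3.2) and (B.1) give $|F|\ge\sigma_k^{\alpha-1+o(1)}-C$. So $w_k\to0$ uniformly there.
- For $t_k\le|t|\le\sqrt{\sigma_k}$, we have $d^2\ge\alpha b^2t^2$, and (3.1) gives $|F|\le C\sigma_k^{\alpha^3-1}$. So $|t|/w_k\le C\sigma_k^{1/2-p(1-\alpha^3)}$.
- For $\sqrt{\sigma_k}\le|t|\le r_k$, (3.1) gives $|F|\le C$. So $|t|/w_k\le Cr_k$.

Thus $|t|/w_k\to0$ uniformly on $t_k\le|t|\le r_k$. Taking $a_k=\pm t_k$ in (B.2) gives $v_k(\pm t_k)\to v^\pm$. Integrating over $[-t_k,t_k]$, we obtain

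$$\liminf_k\int(1-w_k)|v_k'|\ge|v^+-v^-|. \tag{B.3}$$

This proves (3.4) for $p>1$.

*Step 3: the second-order term.* With $a_k=0$, (B.2) gives

$$|v^+-v^-|\le\Big(\sup_{|t|\le r_k}\frac{|t|}{w_k(t)}\Big)\int w_k|v_k''|+o(1). \tag{B.4}$$

Let $p<1$. By (3.1) and (B.1), $|t||F|\le C$. Also $1/w_k\le C_\epsilon+\epsilon|F|$ for every $\epsilon>0$. So the supremum tends to zero and $v^+=v^-$, which proves (3.4).

Let $p=1$. Set $\omega_k(s)=\sigma_k/w_k(\sigma_ks)$ for $|s|\le r_k/\sigma_k$, and $\omega_k=0$ elsewhere. By Lemma 3.1(b), $\omega_k(s)\to\varrho h\gamma(bs)$ locally uniformly. By (3.1), $\omega_k(s)\le C\sigma_k+Ce^{-cs^2}$. Since $\sigma_k|s|\le r_k$ on the support of $\omega_k$,

$$\sup_{s\in\mathbb R}\,(1+|s|)\,|\omega_k(s)-\varrho h\gamma(bs)|\to0. \tag{B.5}$$

The supremum in (B.4) therefore tends to $\varrho h/(b\kappa)$. Together with (B.3), this proves (3.4).

*Step 4: equality.* Assume the additional hypotheses. Let $\mu_k$ be the image of the measure $\zeta_kw_kv_k''\,dt$ under $t\mapsto t/\sigma_k$, and let $\mu$ be the weak-$*$ limit of a subsequence. By (B.3),

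$$|\mu|(\mathbb R)\le\frac{\kappa}{\varrho h}|v^+-v^-|.$$

Put $\tilde\mu=\varrho h\gamma\mu$. By (B.5) and (B.2) with $a_k=\sigma_ks$, the values $v_k(\sigma_ks)$ converge to

$$V(s)=v^++\int(z-s)_+\,d\tilde\mu(z)=v^-+\int(s-z)_+\,d\tilde\mu(z).$$

The two expressions agree for all $s$, so $\tilde\mu(\mathbb R)=0$ and $v^+-v^-=-\int z\,d\tilde\mu$. Hence

$$|v^+-v^-|\le\varrho h\int|z|\gamma(z)\,d|\mu|\le\frac{\varrho h}\kappa|\mu|(\mathbb R)\le|v^+-v^-|.$$

Equality forces $\mu$ to be supported on $\{-1,1\}$. So $\tilde\mu=\frac12(v^+-v^-)(\delta_{-1}-\delta_1)$, and $V=v^-+(v^+-v^-)\Lambda$. This limit does not depend on the subsequence. □

## C. Proof of Theorem 3.3

*Proof of (i).* Take $\sigma_k\to0$ and $v_k\to u$ in $L^1$ such that $\mathcal R_{\sigma_k}(v_k)$ has a finite limit. Since $g_{\sigma_k}$ is continuous, we can mollify $v_k$ while changing it by at most $\sigma_k^2$ in $L^1$ and changing its energy by $o(1)$. So we assume that $v_k$ is smooth. Along a subsequence, the measures

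$$m_k=\big((1-g_{\sigma_k})|\nabla v_k|+g_{\sigma_k}|\nabla^2v_k|\big)\,dx$$

converge weakly-$*$ to a measure $m$, and $m(\Omega)=\lim\mathcal R_{\sigma_k}(v_k)$.

In $\Omega\setminus J$ we have $g_{\sigma_k}\to g_0\ge c>0$ locally uniformly. By Remark 2.4(1) and lower semicontinuity, $u\in BV^2(\Omega_i)$ for all $i$, and

$$m\ge(1-g_0)|\nabla u|\,dx+g_0|D^2u|\quad\text{on }\Omega\setminus J. \tag{C.1}$$

In particular, $u\in BV(\Omega)$.

Put $r_k=\sqrt{\sigma_k}+\|v_k-u\|_{L^1}^{1/2}$, and pass to a subsequence with $\sum_k\|v_k-u\|_{L^1}/r_k<\infty$. Fix a unit vector $q$ and a small ball $B$. On almost every line $\ell$ parallel to $q$, we have $\|v_k-u\|_{L^1(\ell\cap B)}=o(r_k)$. Almost every such line also misses the nonregular points of $J$. By Remark 2.4(3), Lemma 3.2 therefore applies at every jump point of $u$ on $\ell\cap B$.

For finitely many of these points, the intervals of radius $r_k$ are eventually disjoint and contained in $B$. Summing (3.4) over them, and then using Fatou's lemma and the area formula, gives

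$$m(\overline B)\ge\int_{J\cap B}|q\cdot\nu|\Big(1+|q\cdot\nu|\frac{\lambda\kappa}{|[f]|}\Big)|[u]|\,d\mathcal H.$$

By differentiation of measures, the density of $m$ with respect to $\mathcal H|_J$ is at least this integrand almost everywhere. Taking the supremum over a countable dense set of directions $q$, we get

$$m\ge\theta\,|[u]|\,\mathcal H\quad\text{on }J. \tag{C.2}$$

Now (C.1) and (C.2) give $m(\Omega)\ge\mathcal R_0(u)$. □

*Proof of (ii).* We may assume that $\mathcal R_0(u)<\infty$.

If $p<1$, then $[u]=0$, so $u\in BV^2(\Omega)$. The measure $|D^2u|$ does not charge $\mathcal H$-null sets. Moreover, $g_\sigma\to g_0$ off $J$, and $g_\sigma\to0$ at regular points. By dominated convergence, $v_\sigma=u$ has the required property.

Let $p\ge1$. Then $\theta$ is bounded. By Remark 2.4(2), part (i), and a diagonal argument, it suffices to prove the upper bound, up to an arbitrarily small error, when $u$ is smooth up to the boundary on each $\Omega_i$.

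*Step 1: the kernel.* Let $\varphi\in C_c^\infty(-2,2)$ be an even nonnegative mollification of $\frac12\chi_{[-1,1]}$. As the mollification radius tends to zero,

$$\int\frac{|\varphi'|}\gamma\,ds\to\kappa. \tag{C.3}$$

Define $\eta$ on $\mathbb R^n$ by $\hat\eta(\omega)=\hat\varphi(|\omega|)$. Since $\hat\varphi$ is even and entire, $\hat\eta$ extends to the entire function $\hat\varphi(\sqrt{\omega\cdot\omega})$. This extension is bounded by $e^{2|\operatorname{Im}\omega|}$, because $|\operatorname{Im}\sqrt{\omega\cdot\omega}|\le|\operatorname{Im}\omega|$. It also decays rapidly on $\mathbb R^n$.

By the Paley–Wiener–Schwartz theorem, $\eta$ is smooth and supported in $\overline{B(0,2)}$. It is real and has integral one, although it may change sign. For a kernel $K$ and a unit vector $\nu$, write $\overline K(s)=\int_{\nu^\perp}K(z+s\nu)\,d\mathcal H(z)$. Taking Fourier transforms shows that, for every $\nu$,

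$$\overline\eta=\varphi,\qquad\overline{\nabla\eta}=\varphi'\nu. \tag{C.4}$$

Put $K_\sigma=\sigma^{-n}K(\cdot/\sigma)$ and $v_\sigma=\eta_\sigma*u$. Then $v_\sigma\to u$ in $L^2$. With $D^ju=[u]\nu\,\mathcal H|_J$,

$$\begin{aligned}\nabla v_\sigma&=\eta_\sigma*\nabla u+\eta_\sigma*D^ju,\\ \nabla^2v_\sigma&=\eta_\sigma*\nabla^2u+\eta_\sigma*([\nabla u]\otimes\nu\,\mathcal H|_J)+\sigma^{-1}(\nabla\eta)_\sigma*D^ju.\end{aligned} \tag{C.5}$$

The first term of each line converges in $L^1$, and these two terms produce the bulk integrals of (3.5). The middle term of the second line contributes at most $C\varepsilon_\sigma$, which tends to zero by Lemma 3.1(d).

*Step 2: the jump terms.* It remains to estimate $\int W_\sigma|K_\sigma*D^ju|\,dx$ in the two cases

$$(K,W_\sigma)=(\eta,1)\qquad\text{and}\qquad(K,W_\sigma)=(\nabla\eta,g_\sigma/\sigma).$$

Let $Q_\sigma=|K_\sigma*D^ju|/(|K_\sigma|*|D^ju|)\in[0,1]$, with $0/0=0$. By Fubini's theorem,

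$$\int_\Omega W_\sigma|K_\sigma*D^ju|\,dx=\int_JI_\sigma|[u]|\,d\mathcal H,\qquad I_\sigma(y)=\int|K(z)|\,(W_\sigma Q_\sigma)(y+\sigma z)\,dz. \tag{C.6}$$

At $|D^ju|$-almost every $y$, the blow-ups of $D^ju$ and $|D^ju|$ converge weakly-$*$ to $[u](y)\nu\,\mathcal H|_{\nu^\perp}$ and its total variation. Hence

$$Q_\sigma(y+\sigma z)\to\frac{|\overline K(z\cdot\nu)|}{\overline{|K|}(z\cdot\nu)}\quad\text{whenever }K(z)\ne0.$$

Also $W_\sigma(y+\sigma z)\to W(z\cdot\nu)$ locally uniformly. Here $W=1$ in the first case, and $W=\lambda/(|[f](y)|\gamma)$ in the second by Lemma 3.1(b). Therefore

$$I_\sigma(y)\to\int W(s)\,|\overline K(s)|\,ds.$$

In the first case $I_\sigma$ is uniformly bounded. In the second it is uniformly bounded where $\operatorname{dist}(y,T)\ge M\sigma$, by Lemma 3.1(c). By (A2), the rest of $J$ contributes at most $CM\sigma\cdot\sigma^{-1}\varepsilon_\sigma\to0$ to (C.6). Dominated convergence and (C.4) now bound the upper limit of the jump terms by

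$$\int_J\Big(1+\frac\lambda{|[f]|}\int\frac{|\varphi'|}\gamma\,ds\Big)|[u]|\,d\mathcal H.$$

By (C.3), this is arbitrarily close to $\int_J\theta|[u]|\,d\mathcal H$. □

## D. Proof of Theorem 3.4

*Proof of (i).* The functional $\mathcal R_0$ is convex, and it is lower semicontinuous as a Γ-limit. So $\bar u$ exists and is unique.

Comparison with $u=0$ bounds $\|u_\sigma\|_{L^2}$ and $\mathcal R_\sigma(u_\sigma)$. By Remark 2.4(1), the family $u_\sigma$ is precompact in $L^1_{\rm loc}(\Omega\setminus J)$. The $L^2$ bound makes it precompact in $L^1(\Omega)$.

Up to a constant, the functional minimized by $u_\sigma$ is

$$\frac\beta2\|u-f\|_{L^2}^2+\mathcal R_\sigma(u)-\beta\int_\Omega u\,\xi_\sigma\,dx.$$

The last term tends to zero along every $L^1$-convergent sequence. Compare $u_\sigma$ with a recovery family for $\bar u$, and use Theorem 3.3(i) and Fatou's lemma. It follows that every cluster point equals $\bar u$ and that the minimum values converge.

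Each of the first two terms satisfies its own lower bound, so each converges separately. Weak convergence together with $\|u_\sigma-f\|_{L^2}\to\|\bar u-f\|_{L^2}$ gives strong convergence in $L^2$. □

*Proof of (ii).* It suffices to find, in every sequence $\sigma_k\to0$, a subsequence along which (3.6) holds. Apply the proof of Theorem 3.3(i) to $u_{\sigma_k}$, with the same notation $v_k,m_k,m,r_k$. The mollification changes the left side of (3.6) by $O(\sigma_k)$ in $L^1(\Sigma\times(-R,R))$, so we may work with $v_k$.

By (i), $m(\Omega)=\mathcal R_0(\bar u)$. Hence (C.1) and (C.2) are equalities.

For small $r$, the map $(y,t)\mapsto y+t\nu(y)$ is injective on $\Sigma\times[-r,r]$, with Jacobian $1+O(r)$. Let $E_k(y)$ be the energy in Lemma 3.2 of the function $t\mapsto v_k(y+t\nu(y))$, with $q=\nu(y)$. Then

$$\limsup_k\int_\Sigma E_k\,d\mathcal H\le m(\Sigma)=\int_\Sigma\theta\,|[\bar u]|\,d\mathcal H. \tag{D.1}$$

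Take $v^\pm=\bar u^\pm(y)$. The integral over $\Sigma$ of the left side of (3.3) is at most

$$Cr_k^{-1}\|v_k-\bar u\|_{L^1}+C\int_{\{0<d<r_k\}}|\nabla\bar u|\,dx\to0.$$

So, along a subsequence, (3.3) holds for almost every $y$. Lemma 3.2 then gives $\liminf E_k\ge\theta|[\bar u]|$ almost everywhere.

By dominated convergence, $(\theta|[\bar u]|-E_k)_+\to0$ in $L^1(\Sigma)$. With (D.1), this gives $E_k\to\theta|[\bar u]|$ in $L^1(\Sigma)$, and almost everywhere along a further subsequence. The equality case of Lemma 3.2 now gives (3.6). □

## E. Proof of Theorem 4.1

*Proof.* Here $g_0=1$. On the circle $\mathbb T=\mathbb R/2L\mathbb Z$, put $\mathbb T'=\mathbb T\setminus\{0,L\}$ and

$$P(v)=|v''|(\mathbb T')+\theta\big(|[v](0)|+|[v](L)|\big),\qquad\mathcal E(v)=\frac\beta2\int_{\mathbb T}(v-f)^2+P(v).$$

Jumps are taken as the value on the bright side minus the value on the dark side. By slicing, the limit energy of $u$ is at least $\int\mathcal E(u(\cdot,x'))\,dx'$, with equality when $u$ depends only on $x_1$. So it suffices to show that the function $U(x_1)$ given by (4.1) minimizes $\mathcal E$.

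Since $\tau\ge1$, we have $3/\tau\le L/2$. Let

$$\phi=-\iota\Big(1-\big(1-\tau d/3\big)_+^3\Big).$$

This cubic is familiar from the Bryson–Denham control problem [18]. It satisfies

$$|\phi|\le1,\qquad\phi(0)=\phi(L)=0,\qquad-\phi'(0)=\phi'(L)=\tau,\qquad\phi''=\beta(f-U)\ \text{ on }\mathbb T'.$$

Integrating by parts on both intervals gives, for every $v$ with $P(v)<\infty$,

$$\beta\int_{\mathbb T}(f-U)v=\int_{\mathbb T'}\phi\,dv''+\tau\big([v](0)+[v](L)\big)\le P(v). \tag{E.1}$$

The measure $U''$ on $\mathbb T'$ is carried by $\{d=3/\tau\}$, where its sign is $-\iota=\phi$. Moreover $[U]=h-4\tau^2/(3\beta)\ge0$, and either $\tau=\theta$ or $[U]=0$. So (E.1) is an equality for $v=U$. Hence $\beta(f-U)\in\partial P(U)$, and $U$ is the minimizer. □

## F. Proof of Theorem 4.3

*Proof.* Keep $U$, $\theta$, and $\mathcal E$ from Appendix E. Put $\mathcal E_*=\mathcal E(U)$ and $\Delta=2(\theta-1)[U]$. By (4.2), $\Delta>0$. For an image $f$, let $\mathcal M_\sigma(f)$ be the minimum in (1.3) divided by $2L$.

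*Step 1: the minimum value.* Differentiating the energy of $su_\sigma$ at $s=1$ gives

$$\mathcal M_\sigma(f)=\frac\beta{4L}\big(\|f\|_{L^2}^2-\|u_\sigma\|_{L^2}^2\big). \tag{F.1}$$

So it suffices to make $\mathcal M_\sigma(f)$ oscillate.

For fixed $\sigma$, the map $f\mapsto\mathcal M_\sigma(f)$ is continuous on $L^2$. Indeed, $g_\sigma$ is bounded away from zero and depends continuously on $f$ in the uniform norm. On the torus, $\|\nabla u\|_{L^1}\le C|D^2u|(\Omega)$. A small change of $f$ therefore changes $\mathcal R_\sigma$ by a factor uniformly close to one.

*Step 2: fine scales.* Fix $\epsilon\in(0,1)$ with $\epsilon\mathcal E_*<\Delta/3$. Call $f'=h\chi_{S\cup D'}$ *sparse* if $D'$ is a finite union of discs whose closures are disjoint from each other and from $\overline S$, and whose diameters sum to at most $2L\epsilon$.

A sparse image is admissible. Slice its limit energy along the horizontal lines that miss $\overline{D'}$, and apply Theorem 3.4(i). This gives

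$$\lim_{\sigma\to0}\mathcal M_\sigma(f')\ge(1-\epsilon)\mathcal E_*>\mathcal E_*-\Delta/3. \tag{F.2}$$

*Step 3: adding two rows.* Let $f'$ be sparse. Let $t>0$ be small, with $\operatorname{dist}(D',S)>2t$, and let $a\in(0,\frac14)$. For $\sigma=2L/N$, add to $D'$ the discs of radius $a\sigma$ centered at $(-t,j\sigma)$ and $(L+t,j\sigma)$, for $1\le j\le N$. Their diameters sum to $8La$ and their area is $O(\sigma)$. Call the new image $f''$, and suppose that it is still sparse. Let $N\to\infty$.

On the line $x_1=-t+\sigma$, all discs of the adjacent row contribute to $\partial_1G_\sigma*f''$ with the same sign. The nearest disc contributes at least $ca^2/\sigma$ in modulus, and the rest of the image contributes $o(1)$. The same holds on $x_1=L+t-\sigma$. On $x_1=0$ and $x_1=L$, the stripe gives $|\partial_1G_\sigma*f''|\ge c/\sigma$. Hence $g_\sigma\le C\sigma/a^2$ on these four lines. Also, $g_\sigma\to1$ almost everywhere.

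Let $V(x_1)$ be the continuous function that is affine on $[-t+\sigma,0]$ and on $[L,L+t-\sigma]$ and equals $U$ elsewhere. We estimate its energy, divided by $2L$.

- The four new kinks cost at most $C\sigma/(a^2t)$, and the old ones cost at most $|U''|(\mathbb T')$.
- The first-order term is at most $2[U]+Ct+o(1)$.
- The discs have total area at most $\pi L^2\epsilon^2$. So the fidelity term exceeds that of $\mathcal E(U)$ by at most $C(t+\epsilon^2)$.

Here $C$ depends only on $h,\beta,\varrho,L$. Thus

$$\mathcal M_\sigma(f'')\le\mathcal E_*-\Delta+C(t+\epsilon^2)+o(1).$$

Take $\epsilon$ and $t_0$ so small that $C(t_0+\epsilon^2)<\Delta/3$. For $t\le t_0$ and all large $N$, we then have

$$\mathcal M_\sigma(f'')<\mathcal E_*-2\Delta/3. \tag{F.3}$$

*Step 4: iteration.* Start from $f^0=h\chi_S$. Obtain $f^k$ from $f^{k-1}$ by Step 3, with $t=3^{-k}t_0$, $a=2^{-k-2}\epsilon$, and a scale $\sigma_k<3^{-k-1}t_0$. All these images are sparse. After choosing $\sigma_k$, use (F.2) to choose $\sigma_k'<\sigma_k$ with $\mathcal M_{\sigma_k'}(f^k)>\mathcal E_*-\Delta/3$.

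Since $\|f^k-f^{k-1}\|_{L^2}^2=O(\sigma_k)$, Step 1 lets us take $\sigma_k$ so small that the finitely many earlier strict inequalities persist. So for all $l\le k$,

$$\mathcal M_{\sigma_l}(f^k)<\mathcal E_*-2\Delta/3,\qquad\mathcal M_{\sigma_l'}(f^k)>\mathcal E_*-\Delta/3.$$

The images $f^k$ converge in $L^2$ to $f=h\chi_{S\cup D}$, where the discs of $D$ have total perimeter $2\pi L\epsilon$. By continuity, both inequalities hold for $f$ in nonstrict form. By (F.1), $\|u_\sigma\|_{L^2}$ has no limit. □
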